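# Direct-Connect Topologies without a Latency–Bandwidth Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely an allgather on an $N$-node network of fixed degree $d$ can approach optimal latency and optimal bandwidth at once. The line graph expansion of Zhao et al. attains the Moore bound on latency for geometric sequences of sizes, but it misses optimal bandwidth by a constant factor. We remove that factor. For almost every degree, including every sufficiently large even degree, we obtain arbitrarily large topologies whose schedules are *exactly* Moore optimal and *exactly* bandwidth optimal. For *every* degree $d\ge2$ and *every* size $N$, we obtain an exactly bandwidth-optimal schedule with $\log_dN+O_d(1)$ steps. The previous bound covering every size was $O(\sqrt N)$ steps, for even $d\ge4$. We also prove that iterated line graphs of a fixed base cannot achieve either result under any schedule.

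## 1 Introduction

In a direct-connect cluster, each host has a few ports, and the operator chooses both the wiring and the communication schedule. The cost of an allgather has two parts. The number of steps, which is at least about $\log_dN$, dominates for small data. The traffic on the busiest link of each step dominates for large data.

Zhao et al. [1] optimize topology and schedule together. Their main scaling theorem starts from a Moore-optimal, bandwidth-optimal base on $N_0$ nodes. After $n$ line graph expansions, the schedule on $d^nN_0$ nodes is still Moore optimal, and its bandwidth cost is within a factor

$$1+\frac1{(d-1)N_0}$$

of the optimum. For their breadth-first schedules this factor is the limit as $n\to\infty$, and their largest base available at every even degree has $N_0=\Theta(d^2)$. To get exact bandwidth optimality at every size, they use circulant graphs and pay $\Theta(\sqrt N)$ steps.

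This leaves a basic question: *must a large network of fixed degree give up bandwidth to obtain optimal latency?*

Three difficulties arise. First, exact bandwidth optimality requires equal loads on all links in every step, with no duplicate delivery. A shortage of new data on one link therefore slows the whole network. Second, these losses compound over $\log_dN$ steps, so the topology must make them summable. Third, it must do so while keeping every pair of nodes within essentially the Moore distance.

We make four contributions.

1. We construct a **skew expansion** of a modified de Bruijn graph. It reaches all pairs quickly, and its duplicate deliveries decay geometrically with the number of steps remaining.
2. We give a **pruning schedule** that attains both optima exactly, on arbitrarily large topologies of almost every degree.
3. We give a **delaying schedule** that attains optimal bandwidth within an additive constant of optimal latency, for every size and degree.
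4. We prove a **short-cycle lower bound**, which shows that changing the topology is necessary.

The results are asymptotic existence theorems, and we do not optimize their constants. All proofs are in the appendix.

## 2 Background & Related Work

### 2.1 Collective Schedules

The closest work is [1], whose model we use. SCCL [2] finds Pareto-optimal schedules for a given small topology. Tree packing gives optimal throughput on a given large topology [3, 4], but approaches that throughput through arbitrarily fine pipelining. Yang [4] lists schedules that are also delay optimal as a next step. Our delaying schedule pipelines trees too, but only over a bounded number of levels, and it fills the idle slots so that the optimum is met exactly.

On fully connected networks, logarithmically many steps are compatible with optimal volume [5, 6]. Those algorithms give each node a number of partners that grows with $N$. At fixed degree, symmetry can balance the links, as in Zhou's gossip protocols for Frobenius graphs [7]. For example, averaging shortest-path trees over the automorphisms of Praeger's arc-transitive digraphs [8] on $kd^{k-1}$ nodes gives optimal bandwidth in $(2+o(1))\log_dN$ steps.

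### 2.2 Low-Diameter Digraphs

Our topologies combine several known operations. Line graph iteration is due to Fiol, Yebra and Alegre [9]. The rule $b\mapsto qb+a \pmod h$ defines the generalized de Bruijn digraphs [10]. Attaching group elements to base edges comes from voltage lifts [11]. Joining short cycles into a long one is a standard shift-register operation, and the modified de Bruijn graphs of [1] apply it to loops and 2-cycles. What is new here is the collision estimate for the combined construction and its conversion into exactly balanced schedules.

## 3 Formal Model

### 3.1 Topology & Schedule

A topology is a digraph on $N$ nodes with all in- and out-degrees equal to $d$. Parallel links are allowed. Each node starts with a shard, identified with the unit interval. In one **comm step**, a node may send any chunks that it held before the step over each outgoing link. An allgather ends when every node holds every shard. Our chunks are finite unions of intervals, and **loads** are measured in shards.

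| Symbol | Meaning |
|---|---|
| $M$, $B$, $\alpha$ | total data size, node bandwidth, latency of one step |
| $M_{d,t}$ | Moore bound $1+d+\dots+d^t$ |
| $N^-_{\le t}(u)$ | nodes at distance at most $t$ to $u$, including $u$ |
| $N^+_{\le t}(v)$ | nodes at distance at most $t$ from $v$, including $v$ |

We sometimes let each point of a shard draw a random label. This means that we cut each current interval in proportion to the probabilities. A uniform label in $[0,1)$ is the relative position within the interval. The schedules themselves are deterministic.

### 3.2 Cost Model

A schedule with $T$ steps has **total-hop latency** $T_L=T\alpha$. If the largest link load in step $t$ is $\lambda_t$, its **bandwidth (BW) runtime** is

$$T_B=\frac{M/N}{B/d}\sum_t\lambda_t .$$

It is **Moore optimal** if $N>M_{d,T-1}$, in which case no topology of the same size and degree admits fewer steps. It is **BW-optimal** if $T_B=T_B^*:=\frac MB\cdot\frac{N-1}N$.

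Every node must receive $N-1$ shards through $d$ links. Hence, as noted in [1], an allgather is BW-optimal exactly when all links have equal load in each step and no node receives data that it already holds.

## 4 Overview of Results

**Theorem 1 (Both optima).** *For every integer $p\ge2$ there is $q_0(p)$ with the following property. Let $d=pq$ for an integer $q\ge q_0(p)$. For every sufficiently large $k$, there is a $d$-regular topology on*

$$N=p^{k-3}\left(\left\lfloor \frac q{80p^2}\right\rfloor q^{k-1}-1\right)$$

*nodes with a $k$-step allgather that is both Moore optimal and BW-optimal.*

Taking $p=2$ covers all large even degrees. Almost every integer has a small prime factor, so the degrees covered have natural density one.

**Theorem 2 (Every size and degree).** *For every $d\ge2$ there is $C_d$ such that, for every $N\ge2$, some $N$-node $d$-regular topology has an allgather with*

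$$T_B=T_B^*\qquad\text{and}\qquad T_L\le(\log_dN+C_d)\,\alpha .$$

Every allgather needs at least $\log_dN-1$ steps, so Theorem 2 is best possible up to the value of $C_d$. Reversing either schedule gives a reduce-scatter of equal cost on the transposed topology [1].

| Construction | Degrees | Sizes | Steps | $T_B/T_B^*$ |
|---|---|---|---|---|
| Line graph expansion [1] | all | geometric sequence | Moore optimal | $\to1+\frac1{(d-1)N_0}$ |
| **Theorem 1** | almost all | one for each large $k$ | **Moore optimal** | **1** |
| Circulant graph [1] | even, $\ge4$ | all | $\Theta(\sqrt N)$ | 1 |
| **Theorem 2** | all | **all** | $\log_dN+O_d(1)$ | **1** |

The next result explains why we need new topologies.

**Theorem 3 (Short cycles).** *Let $d\ge2$. If an $N$-node $d$-regular topology has a directed cycle of length $\ell\ge2$ and a BW-optimal allgather with $T$ steps, then*

$$\left(1-\frac1{2d^\ell\ln d}\right)T\ \ge\ \log_dN-2\ell-2 .$$

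A loop rules out BW optimality altogether. Line graph expansion preserves cycles. Thus BW-optimal schedules on the iterated line graphs of a fixed base, such as the Kautz graphs, need $(1+\Omega(1))\log_dN$ steps.

## 5 Topology Construction

### 5.1 Base Topology

**Intuition:** The short cycles of a de Bruijn graph lie on its periodic words. We join them into one long cycle. Two extra symbols let a walk avoid all periodic edges, so distances barely increase.

Fix $p\ge2$ and a large integer $\kappa$. Put $g=\lfloor\kappa/10\rfloor$ and $\ell=\kappa-g$. The de Bruijn digraph has the words of length $\ell$ over $p$ symbols as vertices, and those of length $\ell+1$ as edges. Call a word **periodic** if it has a period of at most $g$. The periodic edges form disjoint cycles covering the periodic vertices (§A.1).

**Definition 1 (Base topology).** Remove one edge from each of these cycles and reconnect the resulting paths into a single cycle $\Gamma$. Call the resulting $p$-regular digraph $H$. The base topology is its $g$-fold line graph $Y=L^g(H)$, which has $p^\kappa$ vertices.

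**Lemma 4.** *For sufficiently large $\kappa$, the following hold.*

- **(Y1)** *Distinct walks of length at most $g$ in $Y$ never have both endpoints in common. In particular, every cycle is longer than $g$.*
- **(Y2)** *There is a vertex $z$ such that, for all vertices $x,x'$ and each $t\in\{\kappa+2,\kappa+3\}$, some walk of length $t$ from $x$ to $x'$ has no interior vertex equal to $z$.*
- **(Y3)** *Fix $x'$, $t\le\kappa+4$ and an integer $1\le s\le g/4$. Call $x$* good *if $\operatorname{dist}(x,x')>t-2s$ and at most $p^{3s+4}$ walks of length at most $t$ lead from $x$ to $x'$. All but $11p^{t-s+4}$ of the walks of length $t$ into $x'$ start at a good vertex.*

### 5.2 Skew Expansion

**Intuition:** We replace each base vertex by a copy of $\mathbb Z_h$. Along a base walk, the reachable residues form an interval that grows by a factor $q$ per step. Offsets move these intervals without shortening them. Random offsets therefore separate competing walks at no cost in reachability.

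**Definition 2 (Skew expansion).** Given $q\ge2$, $h\ge1$ and offsets $f:E_Y\to\mathbb Z_h$, let $Q$ have node set $V_Y\times\mathbb Z_h$. For each base edge $e=(x,x')$ and each **digit** $a\in\{0,\dots,q-1\}$, it has the links

$$(x,b)\to(x',\,qb+a+f(e)).$$

The digraph $Q$ is $pq$-regular. Consider a base walk $W=e_1\cdots e_t$, and read a sequence of $t$ digits as a base-$q$ integer $J\in[0,q^t)$. The corresponding **lift** of $W$ takes the residue $b_0$ to

$$q^tb_0+J+o(W)\pmod h,\qquad o(W)=\sum_{i=1}^tq^{t-i}f(e_i).\tag{1}$$

Exactly $q^t$ lifts of $W$ end at each node over its last vertex.

Let $P$ be a walk ending at the tail of a link $(w,u)$. Call $P$ **$t'$-fresh** for this link if no walk of length at most $t'$ leads from the start of $P$ to $u$, except possibly $P$ followed by the link.

**Lemma 5.** *For each $p\ge2$ there is $K_p$ such that the following holds whenever $q\ge2$, $\kappa\ge\kappa_0(p,q)$ and $h\le q^{\kappa+3}$. The offsets can be chosen so that, for every link $(w,u)$, every $t\ge0$ and every $t'\in\{t,t+1\}$ with $q^{t'}\le h$, the fraction of length-$t$ walks into $w$ that are not $t'$-fresh is at most*

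$$\varepsilon(t'):=K_p\left((q^{t'}/h)^{1/4}+p^{-\kappa/1000}\right).$$

## 6 Schedule Generation

### 6.1 Pruning Schedule

**Intuition:** Each point is broadcast along two mandatory families of walks and one optional family. The mandatory walks guarantee completion. The optional walks supply new data to links that would otherwise be underloaded. Each step gives up a little of the optional supply, and Lemma 5 shows that it never runs out. In the last step, each missing point is available on several links, and Hall's condition lets us equalize their loads.

This schedule adds no steps, and it yields Theorem 1 (§A.3).

### 6.2 Delaying Schedule

**Intuition:** For general $N$ and $d$, we first choose broadcast trees whose *total* loads are exactly equal. Each link then works through its transmissions in order of depth, at a common pace. If balls nearly attain the Moore bound, the accumulated delay is bounded. A short pipeline finishes the last levels.

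**Theorem 6.** *Fix $d\ge2$, an integer $m\ge1$, and constants $K,c>0$. Let $G$ be a $d$-regular topology with $N$ sufficiently large. Suppose an integer $r$ with $|r-\log_dN|\le m$ satisfies the following for all nodes $u,v$.*

- **(B1)** *$M_{d,t}-|N^-_{\le t}(u)|\le Kd^t(d^t/N)^c$ for all $t\le r$.*
- **(B2)** *$|N^-_{\le r}(u)|\le N/(4d)$.*
- **(B3)** *Every walk of length $m$ meets $N^+_{\le r}(v)$.*

*Then $G$ has a BW-optimal allgather with $\log_dN+O_{d,m,K,c}(1)$ steps.*

To prove Theorem 2, we unfold a skew expansion into layers of degree $d$, remove nodes to reach the required size, and verify these three conditions (§A.5).

## 7 Concluding Remarks

At fixed degree, exact bandwidth optimality costs only a bounded number of extra steps. For almost every degree, it costs none on an infinite family of sizes. We have not determined whether both optima can be attained on arbitrarily large topologies of small or prime degree, or whether $C_d$ can be made independent of $d$. Our topologies are directed, and our schedules cut shards finely. Bidirectional versions, small chunk counts, and equally fast reduce-scatter on the same wiring remain to be studied.

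## References

1. L. Zhao, S. Pal, T. Chugh, W. Wang, J. Fantl, P. Basu, J. Khoury, A. Krishnamurthy. Efficient direct-connect topologies for collective communications. NSDI 2025; arXiv:2202.03356.
2. Z. Cai, Z. Liu, S. Maleki, M. Musuvathi, T. Mytkowicz, J. Nelson, O. Saarikivi. Synthesizing optimal collective algorithms. PPoPP 2021.
3. L. Zhao, A. Krishnamurthy. Bandwidth optimal pipeline schedule for collective communication. arXiv:2305.18461.
4. R. Yang. A theory of collective communications. arXiv:2612.45381.
5. J. Bruck, C.-T. Ho, S. Kipnis, E. Upfal, D. Weathersby. Efficient algorithms for all-to-all communications in multiport message-passing systems. *IEEE Trans. Parallel Distrib. Syst.* 8 (1997).
6. J. L. Träff. Optimal, non-pipelined reduce-scatter and allreduce algorithms. arXiv:2410.14234.
7. S. Zhou. A class of arc-transitive Cayley graphs as models for interconnection networks. *SIAM J. Discrete Math.* 23 (2009).
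8. C. E. Praeger. Highly arc transitive digraphs. *European J. Combin.* 10 (1989).
9. M. A. Fiol, J. L. A. Yebra, I. Alegre. Line digraph iterations and the $(d,k)$ digraph problem. *IEEE Trans. Comput.* C-33 (1984).
10. M. Imase, M. Itoh. Design to minimize diameter on building-block network. *IEEE Trans. Comput.* C-30 (1981).
11. E. T. Baskoro, L. Branković, M. Miller, J. Plesník, J. Ryan, J. Širáň. Large digraphs with small diameter: a voltage assignment approach. *JCMCC* 24 (1997).
12. N. J. Fine, H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* 16 (1965).
13. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

## Appendix A: Proofs

Besides the max-flow min-cut theorem, we use two published results.

- **Fine–Wilf [12].** A word of length at least $a+b$ with periods $a$ and $b$ has period $\gcd(a,b)$.
- **McDiarmid [13].** If $Z$ is a function of independent variables, and changing the $i$-th variable changes $Z$ by at most $c_i$, then $\Pr[Z>\mathbb EZ+y]\le\exp(-2y^2/\sum c_i^2)$ for $y>0$.

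### A.1 Proof of Lemma 4

By Fine–Wilf, in a periodic word of length at least $2g$, every period up to $g$ is a multiple of the least period. Such a word therefore has exactly one periodic extension by one symbol on each side. So the periodic edges form disjoint cycles covering the periodic vertices. Since the words $(0^{i-1}1)^\infty$ for $1\le i\le g$ and $0^\infty$ give different cycles, $\Gamma$ is longer than $g$.

**Leaving $\Gamma$.** Suppose a walk in $H$ starts at $y\in\Gamma$ with an edge outside $\Gamma$ and has length $i\le g$. Its first edge appends a symbol that breaks the periodicity of the last $2g$ symbols of $y$. By induction on $i$, the longest periodic prefix of its endpoint has length exactly $\ell-i\ge2g$. In particular, the walk does not return to $\Gamma$. Its endpoint determines $i$, then $y$ by periodic extension to the left, and hence the whole walk. Since walks along $\Gamma$ can be traced backward uniquely, we obtain:

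$$\text{for } i\le g,\text{ at most one walk of length } i \text{ leads from }\Gamma\text{ to a given vertex of }H.\tag{2}$$

Moreover, $H$ has no cycle of length at most $g$. Such a cycle could not leave $\Gamma$ and return, and it could not equal $\Gamma$. If it avoided $\Gamma$, it would be a short de Bruijn cycle, whose vertices are periodic and so lie on $\Gamma$.

A vertex of $Y$ is a walk of length $g$ in $H$. A walk of length $t$ from $x$ to $x'$ in $Y$ is a walk of length $g+t$ in $H$ that begins with $x$ and ends with $x'$.

**(Y1).** For $t\le g$, such a walk is determined by $x$, $x'$ and $t$. If two lengths $t'<t\le g$ were possible, the vertices at positions $t'$ and $t$ of $x$ would both equal the first vertex of $x'$. This would give a cycle of length at most $g$ in $H$.

**(Y2).** Let $z$ consist of $g$ consecutive edges of $\Gamma$. Let $y$ be the last vertex of $x$, and $y'$ the first vertex of $x'$. Choose a word $\mu$ of length $t-\kappa\in\{2,3\}$ such that:

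- the last $2g$ symbols of $y$, followed by the first symbol of $\mu$, are not periodic;
- the last symbol of $\mu$, followed by the first $2g$ symbols of $y'$, is not periodic.

Each condition excludes at most one symbol. Since $\ell\ge4g+3$, every factor of $y\mu y'$ of length $\ell+1$ contains one of these two nonperiodic words. Thus $y\mu y'$ spells a walk in $H$ with no edge on $\Gamma$. Inserting it between $x$ and $x'$ gives a walk of length $t$ in $Y$. Every interior vertex contains an inserted edge and so differs from $z$.

**(Y3).** Deleting the final copy of $x'$ identifies the length-$\tau$ walks into $x'$ with the length-$\tau$ walks in $H$ into $y'$. Call such a walk *$\sigma$-tame* if, for all $i\ge\sigma$, its vertex $i$ steps before $y'$ is outside $\Gamma$.

By (2), the fraction of walks whose vertex $i$ steps before $y'$ lies on $\Gamma$ is at most $p^{-\min(i,g)}$. For $\sigma\le g/2$ and $\tau\le\kappa+4$, the number of walks that are not $\sigma$-tame is therefore at most

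$$p^\tau(2p^{-\sigma}+\tau p^{-g})\le3p^{\tau-\sigma}.$$

At most $p^{\sigma+4}$ of the $\sigma$-tame walks of length $\tau$ start at a given $x$. This is clear for $\tau\le g$. Otherwise, consider the $\tau-g\le\ell+4$ edges between $x$ and $x'$, and fix the last $\sigma+4$ of them, or all of them if there are fewer. The rest form a de Bruijn walk of length at most $\ell$ with prescribed ends, which is unique.

Discard the vertices within distance $t-2s$ to $x'$. Also discard the starts of all walks of length at most $t$ that are not $2s$-tame. This removes at most $8p^{t-2s}$ vertices. Every other vertex has at most $2s\cdot p^{2s+4}\le p^{3s+4}$ walks of length at most $t$ to $x'$, so it is good. Counting $s$-tame walks separately, the number of length-$t$ walks from discarded vertices is at most

$$3p^{t-s}+8p^{t-2s}p^{s+4}\le11p^{t-s+4}.\qquad\blacksquare$$

### A.2 Proof of Lemma 5

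Choose the offsets independently and uniformly. Implied constants depend only on $p$. Fix $t$, $t'$ and a link from $w=(x_w,b_w)$ to $u=(x_u,b_u)$ over a base edge $e$. Put

$$\rho=q^{t'}/h,\qquad s=\min\left\{\left\lfloor\tfrac14\log_p(1/\rho)\right\rfloor,\ \lfloor g/100\rfloor\right\}.$$

It suffices to bound the nonfresh fraction by $O(p^{-s})$, and we may assume $s\ge1$.

Apply (Y3) to $x_u$ with length $t+1$. All but $O(p^{t-s})$ of the length-$t$ base walks $W$ into $x_w$ start at a good vertex. For such a $W$, a *rival* is a base walk $W'\ne We$ of length at most $t'$ with the same ends as $We$. There are $O(p^{t+3s})$ pairs $(W,W')$.

**A necessary condition for a collision.** When $t'=t+1$, distinct lifts of $We$ from one node end at different nodes, because $q^{t'}\le h$. So if a lift of $W$ into $w$ is not fresh, it shares its start with a lift into $u$ of some rival $W'$. Let $\tau$ be the length of $W'$. Eliminating $b_0$ from the two instances of (1) shows that

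$$q^{t'-t}\bigl(b_w-o(W)\bigr)-q^{t'-\tau}\bigl(b_u-o(W')\bigr)\tag{3}$$

is congruent modulo $h$ to an integer of absolute value less than $q^{t'}$. Let $Z$ count the pairs for which this happens. Every $W$ has the same number of lifts into $w$, so it suffices to prove $Z=O(p^{t-s})$.

**Expectation.** Call a base edge *far* if its tail is at distance more than $g/2$ to $x_u$. Condition on the offsets of all other edges.

Neither $We$ nor $W'$ repeats a vertex. Otherwise, deleting a closed subwalk, which is longer than $g$ by (Y1), would contradict the goodness of the start. The two walks therefore first diverge at some vertex $x$, and they leave it by different edges. By (Y1), the part of $We$ after $x$ is longer than $g$. Goodness of the start then gives $\operatorname{dist}(x,x_u)>g-2s\ge g/2$.

Hence the edge by which $W$ leaves $x$ is far, occurs once in $W$, and does not occur in $W'$. Its offset has coefficient $-q^j$ in (3), for some $0\le j\le t'$. Given all other offsets, (3) is uniform on a coset of a subgroup of $\mathbb Z_h$ of index at most $q^{t'}$. So the pair is counted with probability at most $3\rho$. As $\rho\le p^{-4s}$, the conditional expectation of $Z$ is $O(p^{t-s})$.

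**Concentration.** Let $c_{e'}$ be the number of pairs in which $W$ or $W'$ uses the far edge $e'$. Suppose a walk of length at most $t+1$ from a good vertex to $x_u$ visits the tail of $e'$ with $j$ steps remaining. Then $j>g/2$. Also, only $O(p^{3s})$ walks of length $j$ lead from that tail to $x_u$, since each can replace the suffix.

Summing over $j$ and over the total length, there are $O(p^{t+3s-g/2})$ such walks through $e'$. Each occurs as $We$ or $W'$ in $O(p^{3s})$ pairs. Thus

$$\max c_{e'}=O(p^{t+6s-g/2}),\qquad\sum c_{e'}=O(\kappa p^{t+3s}).$$

By McDiarmid's inequality, $Z$ exceeds its conditional expectation by more than $p^{t-s}$ with probability at most

$$\exp\bigl(-\Omega(p^{g/2-11s}/\kappa)\bigr)\le\exp(-p^{g/4}).$$

For fixed $p$ and $q$, the number of choices of the link, $t$ and $t'$ is only exponential in $\kappa$. A union bound completes the proof. $\blacksquare$

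### A.3 Proof of Theorem 1

Set

$$n=80p^2,\qquad\omega=\lfloor q/n\rfloor,\qquad\kappa=k-3,\qquad h=\omega q^{k-1}-1,$$

and take $Q$ from Lemma 5. It has degree $d$ and the stated size $N=p^\kappa h$. We have $\sum_{t=1}^{k-1}\varepsilon(t)=O_p(\omega^{-1/4}+kp^{-\kappa/1000})$. Taking first $q$ and then $k$ large, we may assume

$$q^{k-1}\le h\le q^k,\qquad N\ge\frac{d^k}{2p^3n}>M_{d,k-1},\qquad\sum_{t=1}^{k-1}\varepsilon(t)\le\frac1{8p^2n},\qquad\frac{2q^2}h\le\frac14.\tag{4}$$

In particular, a $k$-step allgather on $Q$ is Moore optimal.

**Active walks.** Partition the digits into blocks $0,\dots,n-1$. Block $j$ contains $[j\omega,(j+1)\omega)$, and the last block also takes the leftover digits. Each point draws a uniform ordered triple of distinct blocks and an independent uniform $\phi\in[0,1)$. The first two blocks are *mandatory*.

A walk from the source of the point is *$\theta$-active* if its first digit is in a mandatory block, or if that digit is in the third block and $\phi<\theta$. Each nontrivial walk is $\theta$-active for exactly $(2+\theta)/n$ of its source's shard. Put

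$$\theta_0=1,\qquad\theta_t=\theta_{t-1}-3\varepsilon(t),\qquad\lambda_t=d^{t-1}(2+\theta_t)/n\qquad(1\le t\le k-1).$$

By (4), all $\theta_t$ are nonnegative.

**Steps $1$ to $k-1$.** We maintain that after step $t$ each point is held at the ends of all its $\theta_t$-active walks of length at most $t$.

Fix a node $u$. If $u$ lacks a point that has a $\theta_t$-active walk of length $t$ into $u$, assign the point to the last link of one such walk. The tail of that link holds the point. Since $d^{t-1}$ walks of length $t$ end with a given link, its assigned load is at most $\lambda_t$.

Now fix a link $(w,u)$ and consider the $t$-fresh walks of length $t-1$ into $w$. Take the points for which such a walk, followed by the link, is $\theta_{t-1}$-active. The node $w$ holds them. By freshness, the sources of these walks are distinct, are at distance exactly $t$ to $u$, and reach $u$ within $t$ steps through no other link. So $u$ lacks these points, and no other link can deliver them in this step. Their measure is at least

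$$(1-\varepsilon(t))\,d^{t-1}(2+\theta_{t-1})/n\ge\lambda_t .$$

Add enough of them to bring the load to exactly $\lambda_t$. The step then has equal loads and no duplicates.

After step $k-1$, every node holds the same amount $\gamma N$ of data. By (4), for large $q$,

$$\gamma=\frac{1+d\sum_t\lambda_t}N\le\frac1N+\frac{6p^3}{d-1}\le\frac{7p^2}q\le\frac14.\tag{5}$$

**Links available in step $k$.** Fix $u=(x',b')$ and a base edge $e=(x'',x')$. Let $r_0\in[0,h)$ represent $b'-f(e)$. Index the $q$ links over $e$ into $u$ by $c\in\mathbb Z_q$, so that link $c$ has tail $(x'',b'')$ and digit $a$ with $qb''+a\equiv r_0+ch\pmod{qh}$.

For each base vertex $x_0$, use (Y2) to fix a walk $W$ of length $k-1$ from $x_0$ to $x''$. The lift of $We$ from $(x_0,b_0)$ with digits $J$ ends with link $c$ exactly when

$$q^kb_0+q\,o(W)+J\equiv r_0+ch\pmod{qh}.\tag{6}$$

The values of $J$ whose first digit is in block $j$ include the interval $[j(h+1),(j+1)(h+1))$. This interval contains a solution of (6) for some $c$. Hence every point is held by the tail of at least one of the $q$ links.

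Equation (6) has a unique solution $(c_0,J_0)\in\mathbb Z_q\times[0,h)$. If $J_0\ge n$, then $J_0+jh$ lies in the interval of block $j$ for every $j<n$. In that case, block $j$ leads to link $c_0+j$.

Since $\gcd(q,h)=1$, the residue $q^kb_0$ runs once through the multiples of $q$ modulo $qh$ as $b_0$ varies. So $(c_0,J_0)$ runs once through the pairs with $J_0\equiv r_0+c_0h\pmod q$. For each $x_0$ and $c_0$, we can therefore *select* exactly $\lfloor h/q\rfloor-1$ sources with $J_0\ge n$. The unselected sources form a fraction at most $2q/h\le1/(4q)$.

**Hall's condition.** We claim that for every $I\subseteq\mathbb Z_q$, the tails of the links in $I$ together hold at least $|I|(1-\gamma)N/q$ of the data missing at $u$. This is clear for $I=\emptyset$, and we have just shown it for $I=\mathbb Z_q$. For any other $I$, define

$$a(c)=\frac{|I\cap\{c,\dots,c+n-1\}|}n,\qquad\Sigma=\sum_{c\in\mathbb Z_q}a(c)(1-a(c)).$$

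Note that $\sum_ca(c)=|I|$. For a selected source with $c_0=c$, the fraction of points with a mandatory block leading into $I$ is at least $1-(1-a(c))^2$. In total, these points have measure at least $(|I|+\Sigma-\frac14)N/q$.

We must subtract those that $u$ already holds. Their measure is at most $\gamma N$. Also, the source of any such point is within distance $k-1$ to $u$, so its walk of length $k-1$ to the tail of a link in $I$ is not $(k-1)$-fresh. By Lemma 5 and (4), there are at most $|I|\,\varepsilon(k-1)d^{k-1}\le|I|N/(4q)$ such sources. It therefore suffices to prove

$$\Sigma+\gamma|I|\ge\tfrac14+\min\{q\gamma,\ |I|/4\}.$$

There are three cases.

- If $a(c)\le\frac12$ for all $c$, then $\Sigma\ge|I|/2\ge\frac14+|I|/4$.
- If $a(c)\ge\frac12$ for all $c$, then $\Sigma\ge(q-|I|)/2\ge\frac14+\gamma(q-|I|)$.
- Otherwise $a(c)=\frac12$ for some $c$, because $n$ is even and $a$ takes values in $\frac1n\mathbb Z$, changing by at most $1/n$ at a time. At least $n/2$ values of $a$ then lie in $[\frac14,\frac34]$. By (5), $\Sigma\ge3n/32=7.5p^2\ge\frac14+q\gamma$.

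This proves the claim. By max-flow min-cut, the missing data can be partitioned equally among the $q$ links over $e$, with each link taking only data held by its tail.

Finally, cut the missing data into intervals on which the set of holders is constant. Divide each interval equally among the $p$ base edges into $x'$, and apply the corresponding partition to each share. Every link then carries exactly $(1-\gamma)N/d$ in step $k$, and the allgather ends without duplicates. $\blacksquare$

### A.4 Proof of Theorem 6

Implied constants depend on $d,m,K,c$. For large $N$, (B1) with $t=1$ shows that $G$ has no loops or parallel links.

**Trees with equal total loads.** For each source $v$, fix a shortest-path tree on $N^+_{\le r}(v)$. Let $\rho_e$ be the number of these trees that use the link $e$. For $e$ entering $u$, put

$$n_u=N-|N^-_{\le r}(u)|,\qquad\pi_e=\frac{(N-1)/d-\rho_e}{n_u}.$$

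The values $\pi_e$ over the links into $u$ sum to one. By (B2), $n_u\pi_e\ge3N/(4d)$ and $\pi_e\le8/(7d)$.

For each point of the shard of $v$, let every node $u\notin N^+_{\le r}(v)$ independently choose its parent link according to $\pi$. By (B3), the result is a spanning tree of depth at most $r+m$.

An *item* is a point together with a link of its tree. Its depth is the depth of the head of that link. An unsent item is *ready* once the tail holds the point. Each link has total item load $\rho_e+n_u\pi_e=(N-1)/d$. It remains to send every item once, with equal loads in each step.

A node $u\notin N^+_{\le r}(v)$ is a leaf with probability at least $(1-\frac8{7d})^d\ge\frac16$, independently of its own choice. So every link has load at least $N/(8d)$ of *leaf items* of depth greater than $r$.

**The early levels.** Give each point an independent uniform label $\phi\in[0,1)$, and give its items of depth $t$ the *rank* $t-1+\phi$. Let $F_e(x)$ be the load on $e$ of the items of rank less than $x$. Let $\Phi$ be the piecewise linear function with $\Phi(t)=(d^t-1)/(d-1)$ at integers $t\ge0$. Put $\delta_t=Kd^2(d^t/N)^c$.

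For integers $t\le r$, counting walks gives $F_e(t)\le\Phi(t)$. The sum of $F_e(t)$ over the links into $u$ is $|N^-_{\le t}(u)|-1$. Since $d\Phi(t)=M_{d,t}-1$, (B1) and linear interpolation give

$$\Phi(x)-\delta_td^{t-2}\le F_e(x)\le\Phi(x)\qquad(t-1\le x\le t\le r).\tag{7}$$

Let $t_0\le r$ be the largest integer with $\delta_{t_0}\le\frac12$. Then $t_0=\log_dN+O(1)$ and $\sum_{t\le t_0}\delta_t=O(1)$.

Each link sends its items in order of rank. Say that the schedule is *at $x$* if every link has sent load exactly $\Phi(x)$. It starts at $0$.

Suppose it is at $x$, with $t:=\lceil x\rceil+1\le t_0$. By (7), all items of rank less than $x$ have been sent. So all unsent items of rank less than $x+1$ are ready. The slope of $\Phi$ on $[x,x+1]$ is at least $d^{t-2}$, and hence

$$\Phi(x+1-\delta_t)\le F_e(x+1)\qquad\text{for every }e.$$

One step with equal loads therefore brings the schedule to $x+1-\delta_t$.

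Stop as soon as $x>t_0-2$. Each step advances $x$ by between $\frac12$ and $1$, so each value of $t$ occurs at most twice. The number of steps is thus at most $t_0+2\sum_{t\le t_0}\delta_t=\log_dN+O(1)$. One further step would still be possible, so each link has ready load at least $d^{t_0-2}/2$.

The unsent items now have the same load on every link, and their depths lie in $D=O(1)$ consecutive levels. For some $R=\Omega(N)$, each link has ready load at least $2R$, and it also has unsent leaf load at least $2R$.

**A pipeline without idle slots.** Suppose $\mathcal P$ and $\mathcal R$ are disjoint sets of unsent items with these properties:

- $\mathcal P$ has the same load $U\le N$ on every link, and each of its items is ready or has its parent item in $\mathcal P$.
- $\mathcal R$ consists of ready items and has load $R$ on every link.

Then $\mathcal P\cup\mathcal R$ can be sent in $O(1)$ steps with equal loads. To see this, cut the data into $j_0=\lceil DN/R\rceil$ identically distributed groups. Send the items of $\mathcal P$ in group $j$ and at the $i$-th remaining level in step $i+j-1$. This takes $j_0+D-1$ steps, each with link loads at most $U/j_0$.

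Fill every link up to exactly $U/j_0$ in each step with items of $\mathcal R$. This uses the same amount $(D-1)U/j_0\le R$ on every link. One more step sends the equal remainders of $\mathcal R$.

**The last levels.** Cut the data into two identically distributed halves. On each link, choose load $R$ of unsent leaf items from the first half, and call their union $\mathcal E$. Likewise choose load $R$ of ready items from the second half, and call their union $\mathcal S$.

Run the pipeline with $\mathcal R=\mathcal S$, taking for $\mathcal P$ the unsent items of the first half outside $\mathcal E$. This is valid because no item depends on a leaf item. Afterwards $\mathcal E$ is ready. Run the pipeline again with $\mathcal R=\mathcal E$, taking for $\mathcal P$ the unsent items of the second half. This completes the allgather in $O(1)$ further steps. $\blacksquare$

### A.5 Proof of Theorem 2

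A directed ring with $d$ parallel links per hop has a BW-optimal allgather with $N-1$ steps. By enlarging $C_d$, we may assume that $N$ is large in terms of $d$.

**The topology.** Put $m=200d$. Let $\kappa$ be the largest integer with $2md^{2\kappa}\le N$, and let $h=\lceil N/(md^\kappa)\rceil$. Then $2d^\kappa\le h\le d^{\kappa+3}$. Take $Y$, $f$ and $Q$ from Lemma 5 with $p=q=d$.

Define a $d$-regular digraph $G_0$ on $\mathbb Z_m\times V_Y\times\mathbb Z_h$, whose first coordinate is the *layer*, by the links

$$(i,x,b)\to(i+1,\,x,\,db+a)\qquad(i\text{ even},\ 0\le a<d),$$

$$(i,x,b)\to(i+1,\,x',\,b+f(e))\qquad(i\text{ odd},\ e=(x,x')\in E_Y).$$

Two consecutive links starting in an even layer form one link of $Q$.

The number of nodes of $G_0$ exceeds $N$ by less than $md^\kappa\le mh/2$. Delete the excess from among the $mh/2$ nodes $(i,z,b)$ with $i$ odd, where $z$ is given by (Y2). At each deleted node, match the incoming links to the outgoing links, and merge each matched pair into one link. Deleted nodes are nonadjacent, so this gives a $d$-regular topology $G$ on exactly $N$ nodes.

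We apply Theorem 6 with $r=2\kappa+9$, which satisfies $|r-\log_dN|\le m$.

Each walk of $G$ expands to a walk of $G_0$. By (Y1), successive visits to deleted nodes are at least $2(g+1)>\kappa/5$ steps apart. For large $\kappa$, a walk of length at most $r$ therefore gains at most 11 steps in this expansion.

**(B1).** Define the *deficiency* of a family of walks as its size minus the number of distinct starts. The left side of (B1) is the deficiency of all walks of length at most $t$ into $u$. If one family injects into another so that equal starts remain equal, its deficiency is at most that of the other.

In $Q$, consider the walks of length at most $\tau\le\kappa$ into a given node. The trivial walk has a different start from every walk of length $i\le\tau$ whose first $i-1$ links are $i$-fresh for the last link, and those walks also have pairwise different starts. By Lemma 5, the deficiency is at most

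$$\sum_{i=1}^\tau\varepsilon(i)d^{2i}=O_d\bigl(d^{2\tau}d^{(\tau-\kappa)/1000}\bigr).$$

For $\tau>\kappa$, the final bound holds trivially.

Now take the walks of length at most $t\le r$ into $u$ in $G$, and split them into two classes by the parity of the starting layer. Expand them to $G_0$. At each endpoint in an odd layer, extend by one link that depends only on that endpoint. Forgetting layers injects each class into the walks of length at most $(t+13)/2$ into one node of $Q$, and equal starts remain equal. Since $N=\Theta_d(d^{2\kappa})$, (B1) follows with $c=1/2000$ and $K=O_d(1)$.

**(B2).** At most $M_{d,2\kappa}\le N/m$ nodes are within distance $2\kappa$ to $u$. Every other node of $N^-_{\le r}(u)$ reaches $u$ in $G_0$ by a walk whose length lies in $(2\kappa,2\kappa+20]$. These nodes occupy at most 20 layers, each of size $d^\kappa h\le2N/m$. Hence $|N^-_{\le r}(u)|\le41N/m\le N/(4d)$.

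**(B3).** Since $Y$ has no loops, any node $v$ reaches, within three steps, a node in an even layer with base coordinate $x\ne z$. For any $x'$, take the base walk of length $\kappa+3$ from $x$ to $x'$ given by (Y2). Its lifts to $G_0$ avoid all deleted nodes. By (1) and $d^{\kappa+3}\ge h$, they reach every residue over $x'$.

So $N^+_{\le r}(v)$ contains an entire even layer. A walk in $G$ never skips an even layer, so every walk of length $m$ meets this one. Theorem 6 now applies. $\blacksquare$

### A.6 Proof of Theorem 3

Let $\Lambda_t$ be the common load of each link over the first $t$ steps, with $\Lambda_t=0$ for $t\le0$. Write the cycle as $u_1,\dots,u_\ell$.

Consider a point sent over $(u_{\ell-1},u_\ell)$ by step $t$, and trace its deliveries backward along the cycle. It did not use $(u_\ell,u_1)$, since $u_\ell$ would then have held it already. So either it originated at one of $u_1,\dots,u_{\ell-1}$, or it entered some $u_{\ell-j}$ by step $t-j$ through one of the $d-1$ links outside the cycle. Thus

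$$\Lambda_t\le\ell-1+(d-1)\sum_{j=1}^{\ell-1}\Lambda_{t-j}.$$

Put $\rho=d-(d-1)d^{-\ell}$. Then $1<\rho\le d\exp(-d^{-\ell}/2)$, and

$$(d-1)\sum_{j=1}^{\ell-1}\rho^{-j}=\frac{1-\rho^{1-\ell}}{1-d^{-\ell}}\le\frac{1-d^{1-\ell}}{1-d^{-\ell}}\le1-d^{-\ell}.$$

Induction gives $\Lambda_t\le\ell d^\ell\rho^t$. Since $\Lambda_T=(N-1)/d$, taking logarithms and using $\log_d\ell\le\ell$ and $\log_d(N-1)\ge\log_dN-1$ proves the theorem. $\blacksquare$
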